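# Exact Limits of Polynomial Filters and the Power of Random Nodes for Uniform Approximation over High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Suh, Zhou and Huo approximate functions in the Sobolev space $W^r_\infty(\mathcal S^{d-1})$ by applying a polynomial filter and discretizing it at random nodes. We determine how far these two steps can be improved in the uniform norm as $d\to\infty$. For fixed $r>0$, the best linear method with values in the polynomials of degree $k$ has error $(1+o(1))\Phi(k)$ on the unit ball, uniformly in $k\ge1$, for an explicit function $\Phi$. If $\log d\ll k\ll d$, the error $\Phi(k)$ costs $\exp((1+o(1))k\log(d/k))$ deterministic linear measurements, even when they are chosen adaptively. It costs only $\exp((1+o(1))k)$ function values at independent uniform points, even under bounded noise. Both exponents are optimal. A gap of $e^{cd}$ persists when $k\gtrsim d$ and $\log k=o(\sqrt d)$. For growing $r\le\frac12\log d$, we find when polynomially many noise-free measurements can beat the best degree-zero filter by every fixed factor. The condition is $r\gtrsim\log d$ for deterministic methods and $r\gg\log d/\log\log d$ for randomized ones. The randomized upper bounds are attained by ReLU networks with one hidden layer.

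## 1 Introduction

Suh et al. (2023) study ReLU approximation on $W^r_\infty(\mathcal S^{d-1})$ with explicit dependence on $d$. Following Fang et al. (2020), they replace the target by a filtered polynomial, replace the filter's integral by an average over random nodes, and implement this average by a network. The nodes depend on the target, and for fixed $r$ their number is $\exp(\Theta(d\log d))$.

This construction raises three questions. How accurate can a filter be? How few random nodes suffice? Can a cubature rule, or any other fixed set of measurements, replace them? We answer these in terms of

$$
\Phi(k):=\frac1{\Gamma(1+\frac r2)}\left[\frac1{2q}\log\Big(1+\frac{q^2}{k(k+2q)}\Big)\right]^{r/2},\qquad \ell(k):=q\log\Big(1+\frac kq\Big),\qquad q:=d-1. \tag{1}
$$

| | Deterministic | Randomized |
|---|---|---|
| Log-cost of error $\Phi(k)$, for $\log d\ll k\ll d$ | $(1+o(1))\,k\log(d/k)$ | $(1+o(1))\,k$ |
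| The same, for $k\gtrsim d$, $\log k=o(\sqrt d)$ | at least $\ell(k)+cd$ | $\ell(k)+o(d)$ |
| Polynomial cost for every fixed relative error | iff $r\gtrsim\log d$ | iff $r\gg\log d/\log\log d$ |

*Table 1: Cost is the number of linear measurements. The first two rows have $r$ fixed (Corollary 4.3). The last has $r\le\frac12\log d$ and no noise (Corollary 4.4).*

### 1.1 Paper road map and contributions

Theorem 3.1 identifies the error of the best filter. For fixed $r$, it gives the high-dimensional asymptotics of the Favard constant for linear methods.

Theorem 3.3 is the main lower bound. For $k\ll d$, it shows that no deterministic method improves on polynomials in the exponent of the cost. It applies to every procedure that fits a network, of any size, to deterministically chosen linear measurements.

Theorem 4.1 shows that a filter of degree $k\ll d$ can nevertheless be discretized with about $e^k$ random nodes, up to lower-order factors. The polynomial space itself has dimension about $(d/k)^k$. Theorem 4.2 gives the matching lower bound for all randomized methods.

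Suh et al. ask in their Section 5 whether smoothness of order $d$ is needed to avoid the curse of dimensionality. Corollary 4.4 shows that much less suffices and locates the thresholds for the number of measurements. We do not prove lower bounds on the number of parameters of an arbitrary network.

### 1.2 Related works

***Sharp constants.*** On the circle, the best polynomial methods for integer smoothness are due to Favard and to Akhiezer and Krein. They are also optimal for the linear widths; see Pinkus (1985). On spheres of fixed dimension, the orders of the widths are known (Brown & Dai, 2005). Solyanik (2026) treats functions with bounded Laplacian, with exact results on $\mathcal S^3$. He also shows that best polynomial approximation can be strictly better than the best linear method. Gorbachev (2026) obtains limit constants for Hölder classes in fixed dimension. Chen & Wang (2017) give dimension-explicit approximation numbers in $L_2$, where the spectrum determines the answer.

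***Randomization.*** Kunsch (2018), building on Mathé (1991), shows that randomization can break the curse for uniform approximation in Hilbert spaces. His measurements are Gaussian functionals. Krieg et al. (2024) bound the gain that adaption and randomization can give in the rate of convergence.

***Tools.*** We use the death-process expansion of the Wright–Fisher diffusion (Griffiths, 1980; Tavaré, 1984) and the restricted-range principle of Mhaskar & Saff (1987). Squared polynomial kernels go back to Newman & Shapiro (1964). Our change of density is in the spirit of Lewis (1978). The use of Markov's inequality on a semigroup is Figiel's argument; see Eskenazis & Ivanisvili (2020). The randomized lower bound uses Shannon's random coding.

***Comparisons.*** Our source and target norms are both of $L_\infty$ type, and the constants and exponents are asymptotically exact as $d\to\infty$. Our gap is smaller than Kunsch's, but it is achieved by noisy function values against arbitrary noise-free deterministic measurements. To our knowledge, neither this gap nor the asymptotic formula (1) was known.

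## 2 Preliminary definitions

### 2.1 Sobolev spaces over the sphere

Let $\sigma$ be the uniform probability measure on $\mathcal S^{d-1}$, and put $a=r/2$. The spherical harmonics of degree $j$ have dimension $D_j$ and eigenvalue $\lambda_j=j(j+q-1)$ for $-\Delta$. Let $\Pi_k$ be the polynomials of degree at most $k$, with orthogonal projection $S_k$. We allow real $k$. The unit ball of $W^r_\infty(\mathcal S^{d-1})$ is

$$\mathcal B:=\{(I-\Delta)^{-a}g:\ \|g\|_\infty\le1\}.$$

A function $w$ on $[-1,1]$ defines the zonal functions $w_x=w(\langle x,\cdot\rangle)$ and the convolution $w*f(x)=\int w_xf\,d\sigma$, with multipliers $\hat w(j)$. Norms and integrals of $w$ refer to the law $\omega$ of $u=\langle x,y\rangle$, whose density is proportional to $(1-u^2)^{(q-2)/2}$. Distances between kernels are taken in $L_1$.

If $p_t$ is the heat kernel, then $(I-\Delta)^{-a}$ is convolution with

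$$K=\int_0^\infty p_t\,\nu(dt),\qquad \nu(dt)=\frac{t^{a-1}e^{-t}}{\Gamma(a)}\,dt. \tag{2}$$

### 2.2 Filters and measurements

The error of the best filter of degree $k$ is

$$\mathcal A_k:=\inf_{A}\sup_{f\in\mathcal B}\|f-Af\|_\infty,$$

where $A$ ranges over all linear maps into $\Pi_k$.

A *measurement* is a bounded linear functional on $W^r_\infty$, such as a function value. An algorithm chooses measurements adaptively and returns any function of the answers. Let $e_N$ be the least worst-case uniform error on $\mathcal B$ of a deterministic algorithm with $N$ measurements. Thus $e_N\le\mathcal A_k$ for $N\ge\dim\Pi_k$. A randomized algorithm may also use random choices independent of $f$.

**Conventions.** Fix $0<\epsilon\le1/10$ and $r_0\ge1$. Positive constants $c,C,k_0$ depend only on these, unless stated otherwise. The letter $\eta$ denotes nonnegative quantities bounded by $C(k^{-1}+d^{-1/10})$. The theorems assume

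> **(A)** $d,k\ge k_0$, and either $0<r\le r_0$, or $0<r\le\frac12\log d$ and $k\le\sqrt d$.

## 3 Approximation error

**Theorem 3.1.** *Under (A),*

$$(1-\eta)\,\Phi((1+\epsilon)k)\le\mathcal A_k\le(1+\eta)\,\Phi((1-\epsilon)k).$$

The proof is in Appendix C. It rests on a sharp transition at a time $\tau(k)$. After this time, $p_t$ is close to $\Pi_k$ in $L_1$. Before it, $p_t$ is concentrated on a cap where polynomials of degree $k$ have almost no mass. The error is therefore the weight that (2) gives to $[0,\tau(k)]$, which is essentially $\Phi(k)$.

**Corollary 3.2.** *For fixed $r>0$, we have $\sup_{k\ge1}|\mathcal A_k/\Phi(k)-1|\to0$ as $d\to\infty$. Moreover,*

$$\mathcal A_0\sim\Phi_0:=\frac1{\Gamma(1+r/2)}\Big(\frac{\log d}{2q}\Big)^{r/2}.$$

In particular, $\mathcal A_k\sim(d/2)^{r/2}k^{-r}/\Gamma(1+r/2)$ when $k/d\to\infty$.

### 3.1 Comparison with Suh et al. (2023)

Their Lemma D.1.2 bounds the error of a filter of degree $2N$ by a dimension-free multiple of $N^{-r}$. They take $N=\lceil d^\alpha\rceil$ with $0<\alpha<1$. For fixed $r$, the best error at this degree is $(1+o(1))(1-\alpha)^{r/2}\Phi_0$. Hence their constant must depend on $d$ when $\alpha\ge1/2$. When $\alpha<1/2$, their bound is weaker than the error of a degree-zero filter.

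Lemma B.1(a) and (2) also give $\|f-\int f\,d\sigma\|_\infty\le3d^{(1-r)/2}$ for all $r>0$ and $f\in\mathcal B$. So for $r\asymp d$, a constant already beats their rate $d^{-d^\beta}$. This is why we measure progress relative to $\mathcal A_0$.

### 3.2 Lower bound for all deterministic methods

**Theorem 3.3.** *Assume (A). Then $e_N\ge(1-\eta)\Phi((1+\epsilon)k)$ in each of the following cases.*

*(I) $k\le d/k_0$ and $\log N\le(1-\epsilon)\,k\log(d/k)$.*

*(II) $r\le r_0$, $\kappa_0d\le k\le e^{\sqrt d}$ and $\log N\le\ell(k)+c_0d$. Here $\kappa_0>0$ is arbitrary, $c_0>0$ depends only on $\kappa_0$, and the other constants may also depend on $\kappa_0$.*

Since $\log\dim\Pi_k\sim k\log(d/k)$ for $1\ll k\ll d$, the exponent in (I) is optimal.

## 4 Statistical risk bound

Consider the regression model $y_i=f(x_i)+\xi_i$ for $1\le i\le n$. The pairs $(x_i,\xi_i)$ are i.i.d., with $x_i\sim\sigma$, $\mathbb E[\xi_i\mid x_i]=0$ and $|\xi_i|\le\varsigma$ for a known $\varsigma\in[0,1]$. The loss is the uniform norm.

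### 4.1 Upper and lower bounds for random nodes

**Theorem 4.1.** *Assume (A) and $k\le e^{\sqrt d}$. Put $\Theta=d\,k^{r+1}(1+\varsigma/\Phi(k))$, and let $n\ge\Theta^Ce^{\ell((1+\epsilon)k)}$. There is an estimator $\hat f$, linear in the responses, such that for every $f\in\mathcal B$,*

$$\mathbb P\big(\|\hat f-f\|_\infty\le\mathcal A_k+\Phi(k)/d\big)\ge1-e^{-d}.$$

*It is a ReLU network with one hidden layer and at most $n^2$ nonzero parameters.*

**Theorem 4.2.** *Assume (A), $k\le e^{\sqrt d}$ and $1\le n\le d^{-4}\Phi(k)e^{\ell(k)}$. For every randomized algorithm with $n$ noise-free measurements, some $f\in\mathcal B$ forces error at least $(1-\eta)\Phi((1+\epsilon)k)$ with probability at least $1/2$.*

### 4.2 The cost of removing randomness

Let $N^{\rm det}$ be the least $N$ with $e_N\le\Phi(k)$. Let $n^{\rm ran}$ be the least number of randomized measurements achieving this error with probability $2/3$ for each $f\in\mathcal B$. Define $n^{\rm iid}$ in the same way for the regression model, over all noise laws with $\varsigma=1$.

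**Corollary 4.3.** *Fix $r>0$. Let $d\to\infty$ with $k/\log d\to\infty$ and $\log k=o(\sqrt d)$. Then both $\log n^{\rm ran}$ and $\log n^{\rm iid}$ equal $\ell(k)+o(\min\{k,d\})$. In addition:*

*(I) If $k=o(d)$, then $\log N^{\rm det}\sim k\log(d/k)$.*

*(II) If $k\ge\kappa_0d$ for a fixed $\kappa_0>0$, then $N^{\rm det}\ge e^{cd}n^{\rm iid}$ for large $d$, where $c=c(\kappa_0)>0$.*

For example, fix $0<\theta<1$ and ask for the error $\theta^{r/2}\Phi_0$. Then

$$\log n^{\rm iid}\sim\tfrac12d^{1-\theta},\qquad \log N^{\rm det}\sim\tfrac\theta2d^{1-\theta}\log d.$$

Call a class of algorithms *efficient* if, for every fixed $\gamma>0$ and all large $d$, it reaches error $\gamma\mathcal A_0$ with $d^{O_\gamma(1)}$ measurements. Randomized algorithms must do so with probability $2/3$.

**Corollary 4.4.** *Let $0<r=r(d)\le\frac12\log d$.*

*(I) Deterministic algorithms are efficient if and only if $\liminf r/\log d>0$. If $r=o(\log d)$, then $e_N\sim\mathcal A_0$ whenever $1\le N\le d^{O(1)}$.*

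*(II) Randomized algorithms are efficient if and only if $r\log\log d/\log d\to\infty$. In that case, noise-free i.i.d. samples and a one-hidden-layer network of polynomial size suffice.*

Thus, for $\log d/\log\log d\ll r\ll\log d$, polynomially many deterministic measurements are asymptotically no better than one. Polynomially many random function values improve the error by any prescribed factor.

## 5 An open question

For $k\asymp d$ and fixed $r$, our bounds place $\log N^{\rm det}$ between $\ell(k)+cd$ and $\log\dim\Pi_k+o(d)$. We have not determined the exact exponent. Doing so would decide whether polynomials remain optimal among deterministic methods when the budget is exponential in $d$.

## A Roadmap and elementary estimates

Appendix B proves the transition for the heat kernel. Appendices C and D prove the results of Sections 3 and 4. The classical facts that we use are stated in Appendix E.

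Write $k_*=\min\{k,d\}$ and $\kappa=k/q$, and define

$$\rho(k)=\frac{\sqrt{\kappa(2+\kappa)}}{1+\kappa},\qquad \tau(k)=\frac1q\log\frac1{\rho(k)},\qquad b(k)=\sqrt{\frac k{k+2q}}.$$

Then

$$\Phi(k)=\frac{\tau(k)^a}{\Gamma(a+1)},\qquad\rho=\frac{2b}{1+b^2},\qquad(1-\rho^2)^{q/2}=e^{-\ell(k)}.$$

For $k\ge1$ we have $1/d\le\rho(k)^2\le2k/q$, so $\Phi(k)\le\Phi_0$. Also,

$$q\tau(k)=\tfrac12\log(d/k)+O(1)\quad(1\le k\le d),\qquad \tau(\alpha k)\ge\alpha^{-2}\tau(k)\quad(\alpha\ge1). \tag{3}$$

The second inequality follows from (1) and the concavity of $\log(1+x)$.

The derivative $d\rho/d\kappa=\rho^{-1}(1+\kappa)^{-3}$ is decreasing. Hence, for $0<\beta<1$,

$$1-\frac{\rho(\beta k)}{\rho(k)}\ge\frac{1-\beta}{(1+\kappa)(2+\kappa)}\ge c(1-\beta)\Big(\frac{k_*}k\Big)^2. \tag{4}$$

We need two consequences, for fixed $0<\alpha\le1$ and under (A):

$$\Phi(\alpha k)\le C_\alpha\Phi(2k),\qquad \tau(k)\ge\Big(1+\frac c{\log d}\Big)\tau((1+\epsilon)k). \tag{5}$$

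For $r\le r_0$, the first follows from the scaling bound in (3). Otherwise, use $q\tau(\alpha k)-q\tau(2k)=O_\alpha(1)$ and $q\tau(2k)\ge\frac15\log d$. The second follows from (4) and $q\tau(k)\le C(k_*/k)^2\log d$.

Throughout, $k^\circ=(1+\epsilon/2)k$, and $\mathcal C$ is the cap $\{u\ge\rho(k^\circ)\}$. The standard cap bound $\omega\{u\ge\rho\}\le(1-\rho^2)^{q/2}$ gives $\omega(\mathcal C)\le e^{-\ell(k)}$.

## B The heat kernel and polynomials

On zonal functions, $\Delta=(1-u^2)\partial_u^2-qu\,\partial_u$.

**Lemma B.1.** *(a) $\|p_t-1\|_1\le3\sqrt d\,e^{-qt}$ for all $t>0$.*

*(b) If $t\le\tau((1+\epsilon)k)$, then $\int_{\mathcal C}p_t\,d\omega\ge1-\eta$.*

*Proof.* (a) Since $D_j\le d^j$ and $\lambda_j\ge jq$, we have $\|p_t-1\|_2^2\le\sum_{j\ge1}(de^{-2qt})^j$. This proves the claim when $de^{-2qt}\le1/2$. Otherwise, use $\|p_t-1\|_1\le2$.

(b) Under $p_t\,d\omega$, the variable $u$ has mean $e^{-qt}$. Its variance satisfies $v'=2(1-e^{-2qt})-2dv$ and $v(0)=0$. Hence $v(t)\le(1-e^{-2qt})^2/q$.

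Put $\rho_1=\rho(k^\circ)$ and $\rho_2=\rho((1+\epsilon)k)\le e^{-qt}$. The function $(1-x^2)/(x-\rho_1)$ decreases on $(\rho_1,1]$. Chebyshev's inequality and (4) therefore bound the mass outside $\mathcal C$ by

$$\frac{(1-\rho_2^2)^2}{q(\rho_2-\rho_1)^2}\le C\,\frac{2+\kappa}{q\kappa}\le\eta.\qquad\square$$

**Lemma B.2.** *Fix $0<\beta<1$. There is $c=c(\beta)>0$ such that, for large $d,k$, every polynomial $P$ of degree at most $\beta k$ satisfies*

$$\int_{|u|\ge\rho(k)}|P|\,d\omega\le e^{-ck_*}\int_{|u|<\rho(k)}|P|\,d\omega.$$

*Proof.* Put $m=\lfloor\beta k\rfloor$, $k_1=(1+\beta)k/2$, $b=b(k_1)$, $\rho_1=\rho(k_1)$ and $s=(q-2)/2$. The substitution $u=\rho_1(\zeta+\zeta^{-1})/2$ gives

$$1-u^2=\frac{(1-b^2\zeta^2)(1-b^2\zeta^{-2})}{(1+b^2)^2}.$$

Consider the polynomial

$$F(\zeta)=\zeta^mP(u)(1-\zeta^2)\Big(\frac{1-b^2\zeta^2}{1+b^2}\Big)^{2s}.$$

On the unit circle, $|F(e^{i\theta})|=2|\sin\theta|\,|P(u)|(1-u^2)^s$. Therefore

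$$\int_{-\rho_1}^{\rho_1}|P|(1-u^2)^s\,du=\frac{\rho_1}4\int_0^{2\pi}|F(e^{i\theta})|\,d\theta. \tag{6}$$

For real $\zeta$ with $b<|\zeta|=e^{-y}<1$,

$$|P|(1-u^2)^s\Big|\frac{du}{d\zeta}\Big|=\frac{\rho_1}2|F(\zeta)|\,R(y),\qquad R(y)=e^{(m+2)y}\Big(\frac{1-b^2e^{2y}}{1-b^2e^{-2y}}\Big)^s.$$

Expand the logarithms and use $\sinh x\ge x$ and $b^2/(1-b^2)=k_1/(2q)$:

$$\log R(y)=(m+2)y-2s\sum_{j\ge1}\frac{b^{2j}}j\sinh(2jy)\le y\Big(m+2-\frac{q-2}qk_1\Big)\le-cky.$$

If $|u|\ge\rho(k)$, then $\cosh y\ge\rho(k)/\rho_1$, so (4) gives $y\ge ck_*/k$. Thus $R\le e^{-ck_*}$ on this range. The Fejér–Riesz inequality and (6) finish the proof. $\square$

Write $\delta(t)=\operatorname{dist}(p_t,\Pi_k)$ and $\tau=\tau((1-\epsilon)k)$. Averaging over rotations that fix the pole shows that approximants may be taken zonal. Convolving approximation errors then shows that $\delta$ is nonincreasing and that $\delta(s+t)\le\delta(s)\delta(t)$.

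**Lemma B.3.** *For large $d,k$, we have $\delta(\tau)\le C(e^{-ck_*}+d^{-1/2})$.*

*Proof.* **Step 1: a mixture representation.** Let $B_m$ be the probability density, with respect to $\omega$, proportional to $(1+u)^m$. Direct calculation gives

$$\Delta B_m=\lambda_m(B_{m-1}-B_m),\qquad \hat B_m(j)=\prod_{i=0}^{j-1}\frac{m-i}{m+q+i}. \tag{7}$$

Take independent standard exponentials $E_l$, and set

$$T_m=\sum_{l>m}E_l/\lambda_l,\qquad Z_t=\min\{m:T_m\le t\}.$$

Let $Z^{(n)}_t=\min\{m\le n:T_m-T_n\le t\}$. This chain starts at $n$ and jumps from $l$ to $l-1$ at rate $\lambda_l$. By (7), $\mathbb EB_{Z_t^{(n)}}$ solves the heat equation with initial value $B_n$, so it equals $p_t*B_n$. As $n\to\infty$, the kernels $B_n$ form an approximate identity, and $Z_t^{(n)}=Z_t$ eventually almost surely. Hence $p_t=\mathbb EB_{Z_t}$.

**Step 2: the size of $Z_\tau$.** Define

$$m(k)=\frac{q\rho(k)}{1-\rho(k)}=\frac{2qb(k)}{(1-b(k))^2}=\sqrt{k(k+2q)}\,(1+\rho(k))(1+\kappa).$$

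The ratio $m(k)/\sqrt k$ is increasing and at least $\sqrt{2q}$. Put

$$k_1=(1-3\epsilon/4)k,\qquad m_0=m((1-\epsilon)k),\qquad m=\lfloor m(k_1)\rfloor.$$

Then $m\ge(1+c)m_0$ and $m\ge\sqrt d$.

By convexity, $1/\lambda_l\le\int_{l-1}^l dx/(x(x+q))$. Since $\tau=\int_{m_0}^\infty dx/(x(x+q))$, it follows that

$$\tau-\mathbb ET_m\ge\int_{m_0}^m\frac{dx}{x(x+q)}\ge\frac c{m+q}.$$

Moreover, $\operatorname{Var}T_m=\sum_{l>m}\lambda_l^{-2}\le1/(m(m+q)^2)$. Chebyshev's inequality gives

$$\mathbb P(Z_\tau>m)=\mathbb P(T_m>\tau)\le C/m\le Cd^{-1/2}.$$

**Step 3: approximating $B_l$ for $l\le m$.** Put $\mu=\lfloor l/2\rfloor$ and $\phi=B_\mu/\|B_\mu\|_2$, so that $\phi^2=B_{2\mu}$. Let $w_j=D_j\hat\phi(j)^2$. These weights sum to one and vanish for $j>\mu$. For $1\le j<\mu$, (7) gives

$$\frac{w_{j+1}}{w_j}\le\frac{j+q}j\Big(\frac{\mu-j}{\mu+j+q}\Big)^2.$$

The fraction in parentheses increases in $\mu$ and decreases in $j$. It equals $b(k_1)$ at $(\mu,j)=(m(k_1)/2,k_1/2)$. Hence, with $k_2=(1-\epsilon/2)k$, every $j\ge k_2/2$ satisfies $w_{j+1}\le\vartheta w_j$, where

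$$\vartheta=\frac{b(k_1)^2}{b(k_2)^2}=1-\frac{2q(k_2-k_1)}{k_2(k_1+2q)}\le1-\frac{ck_*}k.$$

Let $J=\lfloor(k-1)/2\rfloor$ and $h=J+1-\lceil k_2/2\rceil\ge ck$. Then

$$\|\phi-S_J\phi\|_2^2=\sum_{j>J}w_j\le\vartheta^h\sum_{j>J-h}w_j\le e^{-ck_*}.$$

By Cauchy–Schwarz, $\|B_{2\mu}-(S_J\phi)^2\|_1\le2\|\phi-S_J\phi\|_2$. Also, $B_{2\mu+1}$ is $(1+u)B_{2\mu}$ divided by a number at least one. Since $2J+1\le k$, both parities give $\operatorname{dist}(B_l,\Pi_k)\le4e^{-ck_*}$. Averaging over $l=Z_\tau$ proves the lemma. $\square$

**Lemma B.4.** *For large $d,k$ and $0<r\le\frac12\log d$,*

$$\int_\tau^\infty\delta(t)\,\nu(dt)\le\eta\,\Phi((1-\epsilon)k),\qquad \operatorname{dist}(K,\Pi_0)\le\Big(1+\frac{6r}{\log d}\Big)\Phi_0.$$

*Proof.* Suppose first that $k\ge\log^2d$. Then $2^a\delta(\tau)\le Cd^{-1/4}$ by Lemma B.3. On $[j\tau,(j+1)\tau]$ we have $\delta\le\delta(\tau)^j$. The $\nu$-mass of this interval is at most $2^{ja}\Phi((1-\epsilon)k)$. Summing over $j\ge1$ gives the first claim.

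Now let $k<\log^2d$. Then $a/\tau\le5q/8$. For $t\ge\tau$, Lemma B.1(a) gives

$$\delta(t)\le\min\{\delta(\tau),\,6\sqrt k\,e^{-q(t-\tau)}\}\le C\delta(\tau)^{1/4}k^{3/8}e^{-3q(t-\tau)/4}.$$

Also, $t^{a-1}\le\tau^{a-1}e^{a(t-\tau)/\tau}$. The integral is thus at most $C\delta(\tau)^{1/4}k^{3/8}\Phi((1-\epsilon)k)$. Lemma B.3 bounds the prefactor by $\eta$.

For the second claim, split (2) at $\tau_0=\log d/(2q)$. The early part has mass at most $\Phi_0$. In the late part, replace $p_t$ by $1$. Since $a/\tau_0\le q/2$, Lemma B.1(a) bounds the resulting error by

$$\frac{3\tau_0^{a-1}}{\Gamma(a)}\int_0^\infty e^{-qs/2}\,ds=\frac{6r}{\log d}\,\Phi_0.\qquad\square$$

## C Proofs for Section 3

### C.1 Reduction to kernels

**Lemma C.1.** *We have $\mathcal A_k=\operatorname{dist}(K,\Pi_k)$. Moreover,*

$$e_N\ge\inf_{\substack{Y\subset L_1(\sigma)\\ \dim Y\le N}}\ \sup_x\ \operatorname{dist}(K_x,Y).$$

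*Proof.* A zonal polynomial $P$ defines the filter $K*g\mapsto P*g$, whose error is $\|K-P\|_1$. Conversely, take a filter with finite error, restrict it to continuous $g$, and average it over rotations. The error does not increase. The averaged map commutes with rotations and has range in $\Pi_k$, so it is convolution of $g$ with a zonal polynomial. This proves the identity.

Run a deterministic algorithm on $f=0$. If $f\in\mathcal B$ is annihilated by the resulting measurements, then $f$ and $-f$ give the same output. The worst-case error is therefore at least $\|f\|_\infty$.

As functionals of continuous $g$, these measurements are finite measures. By Hahn–Banach, the supremum of $K*g(x)$ over their common kernel, with $\|g\|_\infty\le1$, is the total variation distance from $K_x\sigma$ to their span. Discarding the singular parts of the measures can only decrease this distance. $\square$

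Put $\Phi^+=\Phi((1+\epsilon)k)$. For fixed $0<\alpha\le1/4$, define

$$K'=\int_0^{\tau(\alpha k)}p_t\,\nu(dt).$$

By (5), Lemma B.4 at degree $2\alpha k$, and Lemma B.1(b),

$$\|K'\|_1\le C\Phi^+,\qquad \operatorname{dist}(K-K',\Pi_{2\alpha k})\le\eta\Phi^+,\qquad \int_{\mathcal C}K'\,d\omega\ge(1-\eta)\Phi^+. \tag{8}$$

The last inequality also uses $e^{-\tau(k)}\ge1-\eta$. Consequently, for zonal $h$,

$$\|h-\mathbf 1_{\mathcal C}\|_\infty\le\eta\quad\Longrightarrow\quad\langle h,K'\rangle\ge(1-\eta)\Phi^+. \tag{9}$$

### C.2 Proofs of Theorem 3.1 and Corollary 3.2

For the upper bound, split (2) at $\tau((1-\epsilon)k)$. The early part has mass at most $\Phi((1-\epsilon)k)$, and Lemma B.4 handles the rest.

For the lower bound, apply Lemma B.2 at $k^\circ$. On polynomials of degree at most $k$, the functional $P\mapsto-\int_{\mathcal C}P\,d\omega$ has norm at most $e^{-ck_*}$ with respect to the $L_1$ norm on $\{|u|<\rho(k^\circ)\}$. Hahn–Banach therefore gives a zonal function $h$ with

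$$\|h\|_\infty\le1,\qquad\|h-\mathbf 1_{\mathcal C}\|_\infty\le e^{-ck_*},\qquad\hat h(j)=0\quad(j\le k). \tag{10}$$

With $\alpha=1/4$, equations (8)–(10) yield

$$\mathcal A_k\ge\operatorname{dist}(K',\Pi_k)-\eta\Phi^+\ge\langle h,K'\rangle-\eta\Phi^+\ge(1-\eta)\Phi^+.$$

This proves Theorem 3.1.

For Corollary 3.2, fix a large $k_1$. When $k\ge k_1$, Theorem 3.1 and (3) give $\mathcal A_k/\Phi(k)=1+O_r(\epsilon)+O(k_1^{-1}+d^{-1/10})$. When $k\le k_1$, use $\mathcal A_{k_1}\le\mathcal A_k\le\mathcal A_0$, Lemma B.4, and the fact that $\Phi\sim\Phi_0$ at bounded positive arguments. Let $d\to\infty$, then $k_1\to\infty$, then $\epsilon\to0$. $\square$

### C.3 Proof of Theorem 3.3

**Step 1: change of density.** Let $\dim Y\le N$. Put $Y'=Y+\Pi_{2\alpha k}$ and $N'=\dim Y'$; the constant $\alpha$ is chosen below. By (8),

$$\operatorname{dist}(K_x,Y)\ge\operatorname{dist}(K'_x,Y')-\eta\Phi^+.$$

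Choose an Auerbach basis $y_1,\dots,y_{N'}$ of $Y'$, and set

$$L=kN',\qquad\mathcal G=\Big\{\sum_i|y_i|\le L\Big\}.$$

Then $\sigma(\mathcal G)\ge1-1/k$. Consider

$$\mathcal U=\{y\mathbf 1_{\mathcal G}:y\in Y',\ \|y\|_1\le1\}.$$

This set spans a space of dimension at most $N'$. Every $\phi\in\mathcal U$ satisfies $\|\phi\|_1\le1$ and $\|\phi\|_\infty\le L$, so $\|\phi\|_p\le L^{1-1/p}$.

Let $h$ be zonal with $\|h-\mathbf 1_{\mathcal C}\|_\infty\le\eta$, and put $\Psi(x)=\sup_{\phi\in\mathcal U}|\langle h_x,\phi\rangle|$. A best approximant to $K'_x$ from $Y'$ has norm at most $2\|K'\|_1$. Testing its error against $h_x\mathbf 1_{\mathcal G}$ gives

$$(1+\eta)\operatorname{dist}(K'_x,Y')\ge\langle h_x\mathbf 1_{\mathcal G},K'_x\rangle-2\|K'\|_1\Psi(x).$$

By Fubini, the first term on the right has average $\sigma(\mathcal G)\langle h,K'\rangle$ over $x$. In view of (8), (9) and Lemma C.1, it suffices to find $h$ with

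$$\int\Psi\,d\sigma\le\eta. \tag{11}$$

We use the following estimate. Let $V\subset L_2(\sigma)$ have orthonormal basis $(v_i)$ and dimension at most $N'$, with projection $P_V$. If a zonal $\psi$ has $\hat\psi(j)=0$ for $j<j_0$, then

$$\int\|P_V\psi_x\|_2^2\,d\sigma(x)=\sum_i\|\psi*v_i\|_2^2\le N'\max_j\hat\psi(j)^2\le\frac{N'\|\psi\|_2^2}{D_{j_0}}. \tag{12}$$

The last step uses Parseval's identity and the monotonicity of $D_j$.

**Step 2: case (I).** Put $R=d/k$, which is large, and take $\alpha=1/4$. Since $\dim\Pi_{k/2}\le(3eR)^{k/2}$, we have $N'\le2R^{(1-\epsilon)k}$. Take $h$ from (10), and split it as $(h-S_{3k}h)+S_{3k}h$.

For the first part, apply (12) with $V=\operatorname{span}\mathcal U$, using $\|\phi\|_2\le\sqrt L$ and $D_j\ge(q/j)^j$. Its contribution to (11) is at most

$$\sqrt{LN'}\,(R/4)^{-3k/2}\le2\sqrt k\,(64/R)^{k/2}.$$

For the second part, we may replace $\phi$ by $S_{3k}\phi$. Put $p=1+\epsilon/4$ and $e^{-2qt}=p-1$. Since $\lambda_j\le4kq$ for $j\le3k$, hypercontractivity gives

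$$\|S_{3k}\phi\|_2\le e^{4kqt}\|p_t*\phi\|_2\le(4/\epsilon)^{2k}L^{\epsilon/4}.$$

Now apply (12) with $V=S_{3k}(\operatorname{span}\mathcal U)$ and $j_0=\lfloor k\rfloor+1$. The contribution is at most

$$(4/\epsilon)^{2k}L^{\epsilon/4}\sqrt{N'}\,(R/2)^{-k/2}\le4k\,C^kR^{-\epsilon k/4}.$$

Both contributions are at most $e^{-k}$ once $R$ is large enough in terms of $\epsilon$. This proves (11).

**Step 3: case (II).** Let $H(x)=(1+x)\log(1+x)-x\log x$. Standard binomial estimates give

$$\log\dim\Pi_j=qH(j/q)+O(\log(j+d)).$$

The function $H(x)-\log(1+2x)$ vanishes at zero. Its derivative is $\log(1+1/x)-2/(1+2x)>0$. Let $g_0>0$ be its value at $\kappa_0/2$, and put $\beta=\frac12e^{-g_0/2}$. Since $xH'(x)\le1$,

$$H(\beta\kappa)\ge H(\kappa/2)-g_0/2\ge\log(1+\kappa)+g_0/2. \tag{13}$$

Because $2\beta<1$, Lemma B.2 gives $c_1=c_1(\kappa_0)>0$ such that

$$\int_{\mathcal C}P^2\,d\omega\le e^{-c_1d}\|P\|_2^2\qquad(\deg P\le\beta k).$$

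Set $c_0=\min\{g_0/10,c_1/8\}$. Let $j$ be the least integer with $\dim\Pi_j\ge e^{\ell(k)+4c_0d}$. By (13), $j\le\beta k$ for large $d$. By minimality, $\dim\Pi_j\le(d+1)e^{\ell(k)+4c_0d}$.

Duality and Cauchy–Schwarz give $\|S_j\mathbf 1_{\mathcal C}\|_2^2\le\omega(\mathcal C)e^{-c_1d}$. Hence

$$\|S_j\mathbf 1_{\mathcal C}\|_\infty^2\le\dim\Pi_j\cdot e^{-\ell(k)-c_1d}\le(d+1)e^{-c_1d/2}.$$

So $h=\mathbf 1_{\mathcal C}-S_j\mathbf 1_{\mathcal C}$ is admissible in Step 1, and $\|h\|_2^2\le e^{-\ell(k)}$.

Choose $\alpha=\alpha(\kappa_0)$ so that $H(2\alpha\kappa)\le\log(1+\kappa)$ for all $\kappa\ge\kappa_0$. This is possible because $H(0)=0$ and $H(x)\le1+\log(1+x)$. Then $N'\le2e^{\ell(k)+c_0d}$. Finally, $D_{j+1}\ge\dim\Pi_j/(j+1)$, so (12) gives

$$\int\Psi\,d\sigma\le\sqrt{LN'/D_{j+1}}\;\|h\|_2\le2k\,e^{-c_0d}\le\eta.\qquad\square$$

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

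**Step 1: the norm of the optimal filter.** Let $P$ and $P_0$ be best zonal approximants to $K$ of degrees $k$ and $0$. Put $w=(I-\Delta)^aP$. Then $\|w*f-f\|_\infty\le\mathcal A_k$ on $\mathcal B$. Also, $|P_0|\le2$ and $\|P-P_0\|_1\le2\mathcal A_0\le8\Phi_0$.

For $z\in[-1,1]$, the multiplier $z^j$ is an $L_1$ contraction, by positivity of the Poisson kernel. Pair its action on an element of $\Pi_k$ with a bounded function, and apply Markov's inequality in $z$. This shows that the multiplier $j$ has $L_1$ norm at most $k^2$ on $\Pi_k$. Thus $I-\Delta$ has norm at most $2k^4d$ there.

Negative powers of $I-\Delta$ are contractions by (2). Using $x^a\le\Gamma(a+1)e^x$ with $x=\log d$, we obtain

$$W:=\max\{1,\|w\|_1\}\le2+8(2k^4d)^{a+1}\Phi_0\le Cd^2k^{2r+4}\le\Theta^C.$$

Put $\Omega=8\Phi_0+2\varsigma$ and $\delta=\Phi(k)/(5d\Omega)\le1$. By (3), $\Phi_0\le Ck^r\Phi(k)$. Hence $1/\delta\le C\Theta$ and $\log\Theta=O(\sqrt d)$.

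**Step 2: clipping the kernel.** Let $k'=(1+\epsilon)k+C_1\log\Theta$, with $C_1$ large. Lemma B.2 at $k'$ gives

$$\int_{|u|\ge\rho(k')}|w|\,d\omega\le\delta.$$

The function $w(\cos\theta)\sin^{d-2}\theta$ is a trigonometric polynomial of degree at most $k+d-2$. Bounding its supremum by its integral gives

$$|w(u)|(1-u^2)^{(d-2)/2}\le2(k+d)W.$$

Therefore, on $|u|\le\rho(k')$,

$$|w(u)|\le\Lambda:=2(k+d)We^{\ell(k')}\le\Theta^Ce^{\ell((1+\epsilon)k)}.$$

Clipping $w$ to $[-\Lambda,\Lambda]$ thus changes it by at most $\delta$ in $L_1$. The clipped function has total variation at most $2k\Lambda$. It therefore has a piecewise linear interpolant $\psi$ with $O(k\Lambda/\delta)$ knots and uniform error at most $\delta$. We have

$$\|\psi-w\|_1\le2\delta,\qquad\|\psi\|_\infty\le\Lambda,\qquad\operatorname{Lip}\psi\le k^2\|w\|_\infty\le k^2W\dim\Pi_k.$$

**Step 3: sampling.** Define

$$\hat f(x)=\hat w(0)y_1+\frac1{n-1}\sum_{i=2}^n(y_i-y_1)\,\psi(\langle x,x_i\rangle).$$

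The oscillation of $f\in\mathcal B$ is at most $2\|K-P_0\|_1\le8\Phi_0$. Thus $|y_i-y_1|$ and $\|f-y_1\|_\infty$ are at most $\Omega$.

Condition on $(x_1,y_1)$. The mean of $\hat f$ is $\hat w(0)y_1+\psi*(f-y_1)$, which is within $2\Omega\delta$ of $w*f$. Each summand is bounded by $\Omega\Lambda$ and has second moment at most $3\Omega^2\Lambda W$. By Bernstein's inequality, the deviation at a given $x$ exceeds $\Omega\delta$ with probability at most

$$2\exp\big(-cn\delta^2/(\Lambda W)\big).$$

Both $\hat f$ and its conditional mean have Lipschitz constant at most $\Omega\operatorname{Lip}\psi$. Take a net of mesh $\delta/(k^2W\dim\Pi_k)$, whose log-cardinality is at most $\Theta^C$. For the stated $n$, a union bound gives

$$\|\hat f-w*f\|_\infty\le5\Omega\delta=\Phi(k)/d$$

with probability at least $1-e^{-d}$.

Finally, $\psi$ is a constant plus a linear combination of $O(k\Lambda/\delta)$ ReLUs. The network $\hat f$ has $O(ndk\Lambda/\delta)$ parameters, which is at most $n^2$ after increasing $C$. $\square$

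### D.2 Proof of Theorem 4.2

Put $m=\lfloor\Phi(k)e^{\ell(k)}/(4d)\rfloor$, so that $m\ge nd^3/8$. Draw $2m$ independent uniform centers $z_i$, and let $\mathcal C_i$ be the copy of $\mathcal C$ around $z_i$. The mass of $K_{z_i}$ on $\bigcup_{j\ne i}\mathcal C_j$ has expectation at most $2me^{-\ell(k)}$. By Markov's inequality, some configuration has $m$ centers for which this mass is at most $\Phi(k)/d$. Keep only these centers.

For $v\in\mathbb R^m$, define

$$f_v=K*\sum_{i=1}^mv_i\mathbf 1_{\mathcal C_i\setminus\bigcup_{j\ne i}\mathcal C_j}.$$

If $\|v\|_\infty\le1$, then $f_v\in\mathcal B$ and

$$\Big|f_v(z_i)-v_i\int_{\mathcal C}K\,d\omega\Big|\le2\Phi(k)/d.$$

Take $v=(1-1/d)s+\mathbf g/(dm)$, where $s$ is a uniform sign vector and $\mathbf g$ is an independent standard Gaussian vector. With probability at least $0.99$, we have $\|\mathbf g\|_\infty\le m$. On this event, $f_v\in\mathcal B$, and (5) and (8) give $s_if_v(z_i)\ge(1-\eta)\Phi^+$ for every $i$. An approximation with smaller error therefore determines $s$.

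Fix the algorithm's internal randomness. Its measurements are linear forms in $v$. By Gram–Schmidt, we may assume that their coefficient vectors are orthonormal. Given $s$ and the earlier answers, each new answer is Gaussian with variance $(dm)^{-2}$. Its unconditional second moment is at most $\mathbb E\|v\|_2^2\le2m$.

By the Gaussian maximum-entropy bound, the mutual information between $s$ and all the answers is at most

$$\tfrac n2\log(2d^2m^3)\le nd^2\le8m/d.$$

Here we used $\log m\le\ell(k)\le2d^{3/2}$. Fano's inequality shows that $s$ is recovered with probability at most $0.1$ for large $d$. Averaging over the internal randomness and conditioning on $\|\mathbf g\|_\infty\le m$ proves the theorem. $\square$

### D.3 Proof of Corollary 4.3

Here $\eta=o(1/\log d)$. By (5), the factors $1\pm\eta$ are absorbed by changing the argument of $\Phi$ by a factor $1\mp\epsilon$.

Apply Theorems 3.1 and 4.1 at $(1+3\epsilon)k$, and Theorems 3.3 and 4.2 at $(1-3\epsilon)k$. Both $\log\Theta$ and $\log(1/\Phi(k))$ are $O(\log d+\log k)=o(k_*)$. Multiplying $k$ by $1+O(\epsilon)$ changes $\ell(k)$ by $O(\epsilon k_*)$, with an absolute implied constant. Since $n^{\rm ran}\le n^{\rm iid}$, letting $\epsilon\to0$ proves the first assertion.

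Part (I) follows from Theorem 3.3(I) and $\log\dim\Pi_k\sim k\log(d/k)$. For part (II), Theorem 3.3(II) with $\kappa_0/2$ gives

$$\log N^{\rm det}-\log n^{\rm iid}\ge c_0d-O(\epsilon d)-o(d).$$

Since $c_0$ does not depend on $\epsilon$, the claim follows. $\square$

### D.4 Proof of Corollary 4.4

Fix $\epsilon=1/10$. For $1\le k\le2\log^3d$, equation (3) gives

$$\Phi(k)=\Phi_0\,k^{-a/\log d}\exp\big(O(r/\log d)\big). \tag{14}$$

Theorem 3.1 at a fixed large degree and Lemma B.4 show that $\mathcal A_0\asymp\Phi_0$.

**Sufficiency.** Given $0<\gamma<1$, put $k=(C_2/\gamma)^{\log d/a}$, with $C_2$ large. Under either stated condition, $k_0\le k\le\log d$ for large $d$. By (14) and Theorem 3.1,

$$\mathcal A_k+\Phi(k)/d\le\gamma\mathcal A_0.$$

If $\liminf r/\log d>0$, then $k$ is bounded, so $\dim\Pi_k=d^{O_\gamma(1)}$. If $r\log\log d/\log d\to\infty$, then $k^r=d^{O_\gamma(1)}$ and $e^{\ell(2k)}\le d^2$. Theorem 4.1 with $\varsigma=0$ then gives polynomial sample size and network size.

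**Necessity.** Suppose that $r=o(\log d)$ along a subsequence. Choose $k\to\infty$ so slowly that $k\le\log d$ and $r\log k=o(\log d)$. For polynomial $N$, Theorem 3.3(I) and (14) give $e_N\ge(1-o(1))\Phi_0$. Lemma B.4 gives $e_N\le\mathcal A_0\le(1+o(1))\Phi_0$ for $N\ge1$. This proves (I).

Suppose instead that $r=O(\log d/\log\log d)$ along a subsequence, and take $k=\log^3d$. Then $d^{-4}\Phi(k)e^{\ell(k)}$ is superpolynomial. Theorem 4.2 and (14) force error at least a fixed positive multiple of $\mathcal A_0$ with probability at least $1/2$. This proves (II). $\square$

## E Useful lemmas

**Hypercontractivity** (Mueller & Weissler, 1982). On $\mathcal S^q$, if $1<p\le2$ and $e^{-2qt}\le p-1$, then $\|p_t*\phi\|_2\le\|\phi\|_p$.

**Fejér–Riesz inequality.** Every complex polynomial $F$ satisfies
$$\int_{-1}^1|F(x)|\,dx\le\frac12\int_0^{2\pi}|F(e^{i\theta})|\,d\theta.$$

**Polynomial inequalities.** A real polynomial $P$ of degree $k$ satisfies Markov's inequality $\max_{[-1,1]}|P'|\le k^2\max_{[-1,1]}|P|$. A trigonometric polynomial $T$ of degree $m$ satisfies $\|T\|_\infty\le\frac{2m+1}{2\pi}\int_0^{2\pi}|T|$. Every $P\in\Pi_k$ satisfies $\|P\|_\infty\le(\dim\Pi_k)^{1/2}\|P\|_2$ and $\|P\|_\infty\le\dim\Pi_k\,\|P\|_1$.

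**Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Bernstein's inequality.** If $X_1,\dots,X_n$ are i.i.d. with $|X_i|\le B$ and variance at most $v$, then
$$\mathbb P\Big(\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|>t\Big)\le2\exp\Big(-\frac{nt^2}{2v+4Bt/3}\Big).$$

**Fano's inequality.** If $s$ is uniform on $\{\pm1\}^m$, then any estimator based on an observation $O$ recovers $s$ with probability at most $(I(s;O)+\log2)/(m\log2)$.
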